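# TRADING LATENT STATES FOR PAST OBSERVATIONS IN PAIRWISE MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Pairwise Markov Model extends the Hidden Markov Model by letting its transition read the previous observation. We ask how many latent states can be saved when the transition reads the last $k$ observations. The target is a finite-state model with continuous observations and rank $r$, and the error is the Kullback–Leibler rate of the best model with $M$ latent states. Three regimes appear. For $M<r$, the error is exponentially small in $k$. From $M=r$ up to a spectral threshold, it never vanishes, but it is the reciprocal of a tower of exponentials of height proportional to $k$. From a second threshold on, it is exactly zero at a finite order. The two thresholds agree except in degenerate cases. They are determined by periodic sequences of observations, although these sequences have probability zero.

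***Index Terms*—** Generative Models; Pairwise Markov Models; Hidden Markov Models; Positive realization; Ramsey theory.

## 1. INTRODUCTION

Let $x$ be an observation in a standard probability space $(\mathcal X,\mu)$, such as a Euclidean space or a finite alphabet. A *word* $u$ is a finite sequence of observations, of length $|u|$, and $x_{s:t}=(x_s,\dots,x_t)$. Densities and integrals refer to powers of $\mu$. For a matrix function $H$, we write $H_u=H(u_1)\cdots H(u_{|u|})$.

We denote by $\mathbf 1$ a column of ones, by $\rho(N)$ the spectral radius of $N$, and by $\chi_N$ its characteristic polynomial. Positivity is entrywise. The letters $c,C$ stand for positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Finally, $\mathrm{tow}(0)=1$, $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$, $\mathrm{tow}(s)=\mathrm{tow}(\lfloor s\rfloor)$, and $\log^*$ is the inverse of this function.

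### 1.1. Pairwise Markov models of order $k$

In a Pairwise Markov Model (PMM) [1], the pair $(h_t,x_t)$ of latent and observed variables is a Markov chain. Morales and Petetin [2] use it as a generative model. They show, in the linear Gaussian case, that its additional dependencies increase the modelling power at a fixed latent dimension. It is natural to continue in this direction and add dependencies on older observations.

A PMM *of order $k$ with $M$ states* has $h_t\in\{1,\dots,M\}$ and an arbitrary law for $(h_k,x_{1:k})$. For $t>k$, the law of $(h_t,x_t)$ given the past is a time-invariant measurable density

$$q(h_t,x_t\mid h_{t-1},x_{t-k:t-1}).\tag{1}$$

Order $1$ is the usual PMM. Order $0$ is the Stochastic Recurrent Neural Network (SRNN) of [2], up to a shift of the latent index. Autoregressions with a Markov regime [3] are also of the form (1).

The model is *uniformly positive* if (1) takes its values in some $[c,C]$. It then has a unique stationary version, which is ergodic. We say that it *generates* $p$ if the observations of this version have law $p$.

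For a stationary target $p$, the unavoidable loss of log-likelihood per observation is

$$\mathcal D(M,k)=\inf_q\ \liminf_{n\to\infty}\frac1n\,\mathrm{KL}\big(p(x_{1:n})\,\|\,q(x_{1:n})\big).\tag{2}$$

The infimum is over all models (1), positive or not. It is nonincreasing in $M$ and $k$.

### 1.2. Earlier work

#### 1.2.1. Modelling power and realization

The comparisons in [2, 4] concern linear Gaussian models. For a finite Hidden Markov Model (HMM), two edges of the table $\mathcal D(M,k)$ are classical. At $M=1$, the exponential accuracy of Markov approximations goes back to Birch [5]. At $k=0$, exact representation is the realization problem [6, 7], where the number of states can greatly exceed the rank. One known obstruction is that small stochastic matrices cannot have arbitrary eigenvalues [8, 9].

Invariant families of cones for matrix products are studied in [10, 11]. Those works concern the existence of such cones. Here we need to control the size of the positive matrices.

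#### 1.2.2. Symmetry breaking

Krieger's marker method [12] treats separately the periodic and aperiodic parts of a sequence. Tower functions appear in distributed colouring [13, 14] and in sliding-window processes [15]. The result closest in form to ours is due to Holroyd, Schramm and Wilson [16, Theorem 3]: coding an i.i.d. sequence into a non-lattice shift of finite type without constant configurations has optimal tails of tower type. We borrow the markers from [12], the colour reduction from [13], and the use of Ramsey's theorem on a random sample from [15].

### 1.3. Scope of the paper

We determine how $\mathcal D(M,k)$ depends on $k$, apart from a borderline case described in Section 2.2. Under an invertibility assumption, we also find the least number of states of a uniformly positive PMM that generates the target. To our knowledge, neither this formula nor the tower regime has been obtained before.

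Section 2 states the results. Section 3 constructs the models, Section 4 proves the lower bounds, and Section 5 gives two examples.

## 2. THEORETICAL RESULTS

### 2.1. The target and its rank

The target is a stationary, uniformly positive SRNN with $K$ states:

$$p(u)=\pi H_u\mathbf 1,\qquad c\le H(x)_{ij}\le C,\tag{3}$$

where $\int H$ is stochastic with stationary row $\pi$.

This includes every HMM with a positive transition matrix $P$ and arbitrary emissions, Gaussian for instance. Indeed, take for $\mu$ the average of the emission laws, and let $\phi_j$ be their densities. With $\Gamma=(1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^{\top}/K$ and $\varepsilon$ small, $H(x)=\Gamma\,\mathrm{diag}(\phi(x))\,P\Gamma^{-1}$ has the required properties.

We discard a null set so that every $H(x)$ lies in the essential range of $H$. Restrict $H$ to the span of the columns $H_v\mathbf 1$, and take the quotient by the vectors annihilated by all rows $\pi H_u$. This gives the usual minimal representation

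$$p(u)=\alpha T_u\beta .\tag{4}$$

Here $T(x)$ is an $r\times r$ matrix, linear in $H(x)$, and both the rows $\alpha T_u$ and the columns $T_v\beta$ span $\mathbb R^r$. The representation is unique up to similarity, and $r$ is the *rank* of $p$. We assume $r\ge2$, since $r=1$ is the i.i.d. case.

Stationarity gives $\int\alpha T(x)=\alpha$ and $\int T(x)\beta=\beta$. The spans obtained from words of length $n$ therefore increase with $n$, strictly until they are full. So the Gram matrices of $\alpha T_u$ and $T_v\beta$ over $\mathcal X^r$ are invertible. This provides a bounded column function $f$ and a bounded row function $g$ on $\mathcal X^r$ with $\int f(u)\alpha T_u=\int T_v\beta g(v)=I$. For every word $y$,

$$T_y=\iint f(u)\,p(uyv)\,g(v)\,du\,dv.\tag{5}$$

By (3), all entries of $H_v\mathbf 1$ are comparable to $p(v)$. Moreover, Birkhoff's theorem [17] says that a kernel with values in $[c,C]$ has an image of bounded projective diameter and contracts the projective metric by a factor $\kappa<1$. Hence, uniformly in the words,

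$$p(uv)\asymp p(u)p(v),\qquad \frac{p(uyv)\,p(y)}{p(uy)\,p(yv)}=1+O(\kappa^{|y|}).\tag{6}$$

Set $\alpha_y=\alpha T_y/p(y)$, $\beta_y=T_y\beta/p(y)$ and $R_y=T_y/p(y)-\beta_y\alpha_y$. Since $T_y\beta=\int f(u)p(uy)$ and $\alpha T_y=\int p(yv)g(v)$, equations (5)–(6) give

$$\|\alpha_y\|,\|\beta_y\|\le C,\qquad \alpha_u\beta_v\ge c,\qquad \|R_y\|\le C\kappa^{|y|},\qquad R_y\beta=0.\tag{7}$$

### 2.2. The three regimes

Let $\mathcal S_d$ be the closure of $\{T_y:y\in\mathcal X^d\}$. It is compact, and it is the essential range of $y\mapsto T_y$. An element of $\mathcal S=\bigcup_{d\ge1}\mathcal S_d$ describes one period of a periodic sequence. For an $r\times r$ matrix $T$ with $\rho(T)>0$, we define two indices.

- $\nu_-(T)$ is the least size of a stochastic matrix $S$ such that $\chi_S(T/\rho(T))=0$.
- $\nu_+(T)$ is the least size of a positive matrix $N$ with $\rho(N)=\rho(T)$ such that, for some real matrices $U,V$,

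$$T^n=UN^nV\quad\text{for all }n\ge0.\tag{8}$$

We set $m_\pm=\max_{T\in\mathcal S}\nu_\pm(T)$.

The Cayley–Hamilton theorem gives $\nu_-\le\nu_+$, because $N/\rho(N)$ is similar to a stochastic matrix. By compactness of the stochastic matrices, $\nu_-(T)>M$ is an open condition.

For $T\in\mathcal S$, equation (5) gives (8) with a positive $K\times K$ matrix $N$ that is a limit of matrices $H_y$. Moreover, $\alpha T^n\beta=\pi N^n\mathbf 1\asymp\rho(N)^n$. Thus $\rho(T)=\rho(N)>0$, so that $r\le m_+\le K$. With (6), we also get

$$\alpha_uT^n\beta_v\asymp\rho(T)^n\quad\text{uniformly in }T\in\mathcal S,\ n,\ u,\ v.\tag{9}$$

**Proposition 1** *Assume that $\mu$ has no atom and that $T(x)$ is invertible for almost every $x$. For each $M$, there are $c,C>0$ such that the following holds for all large $k$.*

*(i) If $M<r$, then $e^{-Ck}\le\mathcal D(M,k)\le e^{-ck}$.*

*(ii) If $r\le M<m_-$, then*

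$$\frac1{\mathrm{tow}(Ck)}\le\mathcal D(M,k)\le\frac1{\mathrm{tow}(ck)}.$$

*The upper bound holds for every $M\ge r$.*

*(iii) If $M\ge m_+$, then $\mathcal D(M,k)=0$.*

Thus $r$ states and $O(\log^*(1/\varepsilon))$ lags reach accuracy $\varepsilon$, however large $K$ is. With one state fewer, the number of lags needed is of order $\log(1/\varepsilon)$.

Part (iii) follows from the next result, which also covers finite alphabets.

**Proposition 2** *Let $\mu$ be arbitrary. If $M\ge m_+$, then $p$ is generated by a uniformly positive PMM of finite order with $M$ states. If all matrices of $\mathcal S_1$ are invertible, the converse holds.*

Let us compare the two indices. Suppose that the minimal polynomial of $T\in\mathcal S$ has degree $r$, as when its eigenvalues are distinct. Then $\nu_-(T)$ is the least size of a stochastic matrix $S$ whose spectrum contains that of $T/\rho(T)$, with multiplicities. The index $\nu_+(T)$ is the same number with $S$ required to be positive. Indeed, a small generic perturbation of the off-diagonal blocks of a real Schur form makes a positive $S$ cyclic, while preserving its spectrum and its positivity. The perturbed matrix has an invariant subspace on which it is similar to $T/\rho(T)$, which gives (8).

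Now mixing a stochastic matrix with the uniform one makes it positive and multiplies its non-Perron eigenvalues by $1-\varepsilon$. So for such $T$, the indices can differ only when every small dilation of the non-Perron eigenvalues increases $\nu_-$.

If $\max(r,m_-)\le M<m_+$, we prove the tower upper bound, but we do not prove a matching lower bound.

## 3. CONSTRUCTION OF THE MODELS

The upper bound in (i) is classical: take one state and the transition $p(x_t\mid x_{t-k:t-1})$, and apply (6). In the rest of this section, $M\ge r$. We cut the observations into pieces by a local rule, and regroup the product $T_{x_{1:n}}$ into positive $M\times M$ factors.

### 3.1. Positive factorizations

An $r\times M$ matrix $U$ is *$\gamma$-positive* if $\|U\|\le1/\gamma$ and all entries of $\alpha_uU$ are at least $\gamma$, for every word $u$. For an $M\times r$ matrix $V$, we require the same of $\|V\|$ and $V\beta_u$. We have

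$$VT_yU=p(y)\big[(V\beta_y)(\alpha_yU)+VR_yU\big].$$

By (7), there is an integer $L_\gamma$ such that, for $\gamma$-positive $U$ and $V$,

$$(VT_yU)_{ij}\asymp p(y)\quad\text{whenever }|y|\ge L_\gamma,\tag{10}$$

with constants depending on $\gamma$.

**Lemma 1** *There are $n_0$ and $\gamma_0$ such that every word $s$ of length $n_0$ has a factorization $T_s=U_sV_s$, measurable in $s$, with $\gamma_0$-positive factors.*

*Proof.* Since $M\ge r$, there is an $r\times M$ matrix $O$ with $O\mathbf 1=0$ such that $OO^{\top}$ is the orthogonal projection on $\beta^\perp$. Then $R_sOO^{\top}=R_s$, so we may take

$$U_s=p(s)\big(\beta_s\mathbf 1^{\top}/M+\varepsilon^{-1}R_sO\big),\qquad V_s=\mathbf 1\alpha_s+\varepsilon O^{\top}.$$

By (7), it suffices to choose $\varepsilon$ small and then $n_0$ large. ∎

The next lemma handles nearly periodic stretches of any length.

**Lemma 2** *Let $T\in\mathcal S$ with $\nu_+(T)\le M$. There are $J\ge1$, $\gamma,\delta>0$, matrices $U,V$ and an affine $M\times M$ matrix function $N(\cdot)$ with the following property. If $m\ge2J$ and $T_1,\dots,T_m$ are within $\delta$ of $T$, then*

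$$T_1\cdots T_m=(T_1\cdots T_JU)\,N(T_{J+1})\cdots N(T_{m-J})\,(VT_{m-J+1}\cdots T_m).\tag{11}$$

*The two outer factors are $\gamma$-positive, and the entries of each $N(T_i)$ lie in $[\gamma,1/\gamma]$.*

*Proof.* Splitting states if necessary, take (8) with $N$ of size $M$. Write $\rho=\rho(T)$ and $\lim(N/\rho)^n=E=ee'$, with a positive column $e$ and a positive row $e'$. Then $(T/\rho)^n$ tends to the projection $\Pi=\xi\zeta$, where $\xi=Ue$ and $\zeta=e'V$.

By (9), $(\alpha_u\xi)(\zeta\beta_v)\ge c$. In particular $\Pi\ne0$, so $\zeta\xi=1$. Changing the signs of both $U$ and $V$ if necessary, $\alpha_u\xi\ge c$ and $\zeta\beta_v\ge c$ for all $u,v$.

Replace $U$ and $V$ by

$$\Pi UE+(I-\Pi)U(I-E)\quad\text{and}\quad EV\Pi+(I-E)V(I-\Pi).$$

This preserves (8), and now $\Pi U=\xi e'$ and $V\Pi=e\zeta$. Hence, uniformly in $u$ as $J\to\infty$,

$$\alpha_u(T/\rho)^JU\to(\alpha_u\xi)e',\qquad V(T/\rho)^J\beta_u\to e(\zeta\beta_u).$$

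Fix $J$ large and put $N(T')=N+V(T'-T)U$. All the positivity claims hold for small $\gamma$ and $\delta$.

Finally, expand $UN(T_i)\cdots N(T_j)V$ and replace each $UN^nV$ by $T^n$. The result is the expansion of $\prod_{l=i}^j(T+(T_l-T))=T_i\cdots T_j$, which proves (11). ∎

### 3.2. Markers and normalization

Let $z\in\{1,\dots,Q\}^{\mathbb Z}$ and $L\ge2$. Call a position $t$ *periodic* if $z_{t:t+2L-1}=z_{t+j:t+j+2L-1}$ for some $0<j<L$. The next lemma is Krieger's marker construction [12] with the colour reduction of [13].

**Lemma 3** *There is a shift-invariant rule of radius at most $C_L(1+\log^*Q)$ that selects positions, called markers, with two properties. Markers are at least $L$ apart, and every non-periodic position is at distance less than $L$ from a marker. Moreover, on any interval of periodic positions, $z$ has a period less than $L$.*

*Proof.* Fix $0<j<L$, and label $t$ by a binary code of $z_{t:t+2L-1}$. Replace the label of $t$ by a pair: the first index at which it differs from the label of $t+j$ (index $0$ if there is none), and its own bit at that index. Distinct labels at $t$ and $t+j$ remain distinct. After $O(\log^*Q^{2L})$ repetitions, the labels have at most three bits.

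Doing this for every $j$ gives each position one of at most $8^L$ colours. Non-periodic positions less than $L$ apart have different colours. Run through the colours in order. At each stage, mark the non-periodic positions of the current colour that have no marker yet at distance less than $L$. Both properties follow.

For the last claim, suppose that $z_{a:t+2L-1}$ has period $j<L$, where $a\le t$, and that $t+1$ is periodic with shift $j'$. For $n=t+2L$ we have $z_n=z_{n-j'}=z_{n-j'-j}=z_{n-j}$. So the period $j$ propagates. Infinite intervals follow because there are finitely many values of $j$. ∎

A *weight system* is a sequence of $M\times M$ matrices $W_t$, given by a fixed measurable function of $x_{t-\omega:t+\omega}$, such that each $W_t$ is the identity or has entries in $[c,C]$, and at most $b$ consecutive matrices are the identity. Put $Z_{s,t}(x)=\mathbf 1^{\top}W_s\cdots W_t\mathbf 1$.

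**Lemma 4** *For every weight system, there are $\lambda>0$ and a uniformly positive PMM of order $k=2\omega+b$ with $M$ states whose stationary law satisfies, uniformly in $x$ and $n$,*

$$q(x_{1:n})\asymp\lambda^{-n}Z_{1,n}(x).$$

*Proof.* Let $j(t)\le b$ be the number of consecutive identities ending at $t$. Put $\Gamma=(1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^{\top}/M$ and

$$W'_t=\Gamma^{-j(t-1)}W_t\,\Gamma^{j(t)}.$$

This matrix is $\Gamma$ if $W_t=I$, and $\Gamma^{-j(t-1)}W_t$ otherwise. For small $\varepsilon$, its entries are therefore bounded above and below by positive constants. Since $\Gamma$ is doubly stochastic, replacing $W$ by $W'$ does not change $Z$.

Write $W'_t=W'(y,x)$, where $y\in\mathcal X^k$ and $x$ is the last letter of the window. Let $y'$ be the last $k$ letters of $yx$. On bounded functions, define

$$(\mathcal L\psi)(h,y)=\sum_{h'}\int W'(y,x)_{hh'}\,\psi(h',y')\,dx.$$

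The kernel of $\mathcal L^{k+1}$ is bounded above and below. By Birkhoff's theorem, $\mathcal L^{k+1}$ has an eigenfunction $\psi\asymp1$, unique up to scale. Uniqueness gives $\mathcal L\psi=\lambda\psi$. We take the transition

$$q(h',x\mid h,y)=\frac{W'(y,x)_{hh'}\,\psi(h',y')}{\lambda\,\psi(h,y)}.$$

The factors $\psi$ telescope along a path, and the stationary density of $(h,y)$ is bounded above and below. Adding or removing a bounded number of factors $W'_t$ at either end changes the total weight by a bounded factor. The claim follows. ∎

From now on, fix $L=n_0+L_{\gamma_0}$. The sequence $z$ will record the cells of a finite partition of $\mathcal X$ visited by $x$. To a marker $t$, we attach the word $s(t)=x_{t:t+n_0-1}$ and its factorization from Lemma 1.

### 3.3. The tower upper bound

Partition $\mathcal X$ into $Q$ cells of equal measure. Call $t$ a *failure* if $[t-2L,t-1]$ contains no marker. Then $t-L$ is periodic, so $z_{t-L}=z_{t-L+j}$ for some $0<j<L$. Under $p$, this has probability at most $C/Q$.

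Define a weight system as follows.

- At a failure, $W_t=\varepsilon\mathbf 1\mathbf 1^{\top}$.
- At a marker $t$ that is not a failure, with previous marker $t'$, $W_t=V_{s(t')}T_{x_{t'+n_0:t-1}}U_{s(t)}$.
- Elsewhere, $W_t=I$.

By (10), this is a weight system, with $b=2L$ and $\omega\le C(1+\log^*Q)$.

Consider an interval $[i,j]$ without failures. If it contains no marker, its length is at most $2L$. Otherwise, the identities $U_sV_s=T_s$ reduce its product to one matrix $V_sT_yU_{s'}$, where the ends of $y$ are within a bounded distance of $i$ and $j$. In both cases, (6) and (10) give $Z_{i,j}\asymp p(x_{i:j})$, with constants independent of $Q$ and $\varepsilon$.

Let $F_n$ be the number of failures in $[1,n]$. Since $Z_{1,n}$ factorizes at each failure, there is $C_0>1$, independent of $Q$ and $\varepsilon$, such that

$$\varepsilon^{F_n}C_0^{-F_n-1}\le Z_{1,n}(x)/p(x_{1:n})\le\varepsilon^{F_n}C_0^{F_n+1}.$$

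Take $\varepsilon=1/C_0$ and apply Lemma 4. Integrating the upper bound gives $\lambda\le1$. The lower bound then gives

$$\log\frac{p(x_{1:n})}{q(x_{1:n})}\le2F_n\log C_0+O_Q(1).$$

The Kullback–Leibler rate is thus at most $C/Q$, at an order at most $C(1+\log^*Q)$. Taking $Q=\mathrm{tow}(ck)$, and then decreasing $c$, proves the upper bound in (ii). ∎

### 3.4. Exact generation

Let $M\ge m_+$. Apply Lemma 2 at each point of the compact set $\mathcal S_1\cup\dots\cup\mathcal S_{L-1}$, and cover this set by finitely many of the balls of radius $\delta/2$. Let $\gamma_1\le\gamma_0$ be a lower bound for the corresponding constants $\gamma$, and let $J_1$ be the largest $J$.

Choose a finite partition of $\mathcal X$ into at least two nonempty cells. Take it so fine that $\|T_y-T_{y'}\|$ is less than every radius $\delta/2$ whenever $y,y'$ have length less than $L$ and visit the same cells. To each cell word $w$ of length less than $L$, we can then assign one centre for which Lemma 2 applies to all $T_y$ with cell word $w$.

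Put $L'=L+L_{\gamma_1}$. A gap between consecutive markers $t'<t$, possibly infinite, is *long* if $t-t'>2L'+(2J_1+4)L$. In a long gap, Lemma 3 shows that $z$ has a least period $d<L$ on $[t'+L',t-L']$. Let $w$ be its lexicographically smallest factor of length $d$ there.

Since $d$ is minimal, the occurrences of $w$ in this interval are adjacent disjoint blocks, and there are more than $2J_1$ of them. We call their union a *periodic piece*. A word of length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$ [18]. So $d$, $w$ and the positions of the blocks can be read from any $2L$ consecutive letters of the interval.

The words $s(t)$ at the markers are the *ordinary pieces*. We factor ordinary pieces by Lemma 1, and periodic pieces by (11) with the centre assigned to $w$. The word $y$ between two consecutive pieces has bounded length. This length is at least $L_{\gamma_0}$ if both pieces are ordinary, and at least $L_{\gamma_1}$ otherwise. Define $W_t$ as follows.

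- At the first position of a piece, $W_t=VT_yU$. Here $V$ is the last factor of the previous piece and $U$ is the first factor of the current one.
- At the first position of a block $y$ of a periodic piece, other than its first $J$ and last $J$ blocks, $W_t=N(T_y)$.
- Elsewhere, $W_t=I$.

Each rule reads a bounded window, even inside an infinite gap. By (10) and Lemma 2, this is a weight system. For any two markers $t'<t$, the factors recombine into

$$W_{t'+1}\cdots W_t=V_{s(t')}\,T_{x_{t'+n_0:t-1}}\,U_{s(t)}.$$

By (6) and (10), the model of Lemma 4 satisfies $q(u)\asymp\lambda^{-|u|}p(u)$ for $u=x_{t'+1:t}$.

The cell pattern $1\,2\cdots2$ of length $L$ creates a non-periodic position, hence a nearby marker. So any word can be placed between two markers by adding a bounded number of letters. This changes $p$ and $q$ by bounded factors, and the comparison extends to all words.

Integration gives $\lambda=1$. The stationary law $p$ is therefore absolutely continuous with respect to the ergodic law $q$, and $p=q$. This proves the first part of Proposition 2, and (iii). ∎

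## 4. LOWER BOUNDS

### 4.1. Reduction to a finite horizon

Let $n\ge k\ge1$. Consider models (1) started from an arbitrary law of $(h_0,x_{1-k:0})$. Let $\Delta_n$ be the infimum of their $L^1$ distances to $p$ on words of length $n$. Then

$$\mathcal D(M,k)\ge\Delta_n^2/(2n).\tag{12}$$

Indeed, split the divergence in (2) by the chain rule into blocks of length $n$. For each block after the first, the law under $q$ given the past observations is that of the model started from some initial law. Average over the past under $p$. By convexity, the contribution of the block is at least the divergence between $p(x_{1:n})$ and the model started from the averaged initial law. Pinsker's inequality bounds this below by $\Delta_n^2/2$.

Now fix such a model $q$ and a block length $d$. Let $y=y_1\cdots y_{k+m}$ with $y_i\in\mathcal X^d$, and let $|u|=|v|=r$. Conditioning on the latent states at the ends of $y_k,\dots,y_{k+m}$ gives

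$$\iint f(u)\,q(uyv)\,g(v)\,du\,dv=FN_1\cdots N_mG_m,\tag{13}$$

$$\iint q(uyv)\,du\,dv=aN_1\cdots N_m\mathbf 1.\tag{14}$$

Here $N_j=N(y_j,\dots,y_{j+k})$ is the nonnegative $M\times M$ matrix of transition densities across the block $y_{j+k}$. The nonnegative row $a$ and the $r\times M$ matrix $F$ depend on $y_1,\dots,y_k$. The $M\times r$ matrix $G_m$ equals $G(y_{m+1},\dots,y_{m+k})$. The functions $N$ and $G$ do not depend on $j$ or $m$. Since $f$ and $g$ are bounded,

$$|F_{ih}|\le Ca_h,\qquad |G_{hi}|\le C.\tag{15}$$

By (5), the $L^1$ distances of (13) to $T_y$, and of (14) to $p(y)$, are at most $C\|p-q\|_1$. This last norm may be taken at any length at least $|y|+2r$.

### 4.2. Fewer states than the rank

Take $d=1$ and $m=0$. If $M<r$, the matrix (13) is singular. Its distance to $T_y$ is therefore at least $\sigma_{\min}(T_y)\ge\prod_i\sigma_{\min}(T(y_i))$, where $\sigma_{\min}$ is the least singular value. Hence

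$$C\Delta_{k+2r}\ge\Big(\int\sigma_{\min}(T(x))\,dx\Big)^k.$$

The integral is positive, and (12) completes the proof of (i). ∎

### 4.3. The converse in Proposition 2

Suppose that a uniformly positive model with $M$ states generates $p$. Then $a,F,N,G$ are bounded, and the entries of $a$ and $N$ are bounded below.

Let $T\in\mathcal S_d$. Draw independent blocks $Y_i$ from $\mu^{\otimes d}$ conditioned on $\|T_{Y_i}-T\|<1/i$. Almost surely, (13) equals $T_y$ and (14) equals $p(y)$ for every $y=Y_{i_1}\cdots Y_{i_{k+m}}$ with increasing indices.

Take the iterated limit $\lim_{i_1}\cdots\lim_{i_{k+m}}$ along a fixed nonprincipal ultrafilter. It is multiplicative on bounded functions. All the $N_j$ have the same limit, and the limit of $G_m$ does not depend on $m$. Writing the limits with the same letters, we obtain

$$T^{k+m}=FN^mG,\qquad \alpha T^{k+m}\beta=aN^m\mathbf 1\qquad(m\ge0),$$

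with $a$ and $N$ positive. The second identity and (9) give $\rho(N)=\rho(T)$. The first gives (8) with $U=T^{-k}F$ and $V=G$. So $\nu_+(T)\le M$. ∎

### 4.4. The tower lower bound

Here the transition densities may vanish or be unbounded, and the identities hold only approximately. We use the following consequence of the Erdős–Rado bound [19]. If the $s$-element subsets of a set with at least $\mathrm{tow}(C(s+\log^*(Qn)))$ elements are given $Q$ colours, then some $n$-element subset has all its $s$-element subsets of one colour.

*Step 1: a robust obstruction.* Let $M<m_-$. The condition $\nu_->M$ is open, and $T_y$ is almost always invertible. So there are $d$ and a compact set $\mathcal K\subset\mathcal S_d$ of invertible matrices with $\nu_->M$, such that $\mathcal Y=\{y\in\mathcal X^d:T_y\in\mathcal K\}$ has positive measure.

Every nonnegative $N$ has the characteristic polynomial of $\rho(N)S$ for some stochastic $S$. This is clear for positive $N$, and follows in general by taking limits. For $T\in\mathcal K$ and an $M\times M$ stochastic $S$, the matrix $\chi_{\sigma S}(T/\rho(T))$ is nonzero for $0\le\sigma\le1$. At $\sigma=1$, this is the definition of $\nu_-$. For $\sigma<1$, it holds because $T/\rho(T)$ has an eigenvalue of modulus one. By compactness, there are $\sigma_0>1$ and $c_0>0$ such that

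$$\|\chi_N(T/\rho(T))\|\ge c_0\tag{16}$$

for all $T\in\mathcal K$ and all nonnegative $M\times M$ matrices $N$ with $\rho(N)\le\sigma_0$.

Choose $C_1\ge1$ such that $\|\rho(T)T^{-1}\|\le e^{C_1-1}$ on $\mathcal K$, and an integer $A$ such that $e^{2C_1/A}\le\sigma_0$. For large $k$, set

$$\eta=e^{-C_1k},\qquad \ell=MAk+2M,\qquad n=2(k+\ell)+1,\qquad B=e^{k^2}.$$

Constants below do not depend on $k$ or on the model.

Call a list of blocks in $\mathcal Y$ *good* if, for every subsequence $y$ of between $k$ and $n$ blocks, (13) is within $1/B$ of $T_y$ and (14) is within $1/B$ of $p(y)$. We show that, for a suitable constant $C_2$, no list of $\Lambda=\mathrm{tow}(C_2k)$ blocks is good. Suppose that one is.

*Step 2: bounding the matrices.* Along a subsequence of the list, define

$$\varphi_m=\sum_{l=0}^{\ell}N_{m+1}\cdots N_{m+l}\mathbf 1\ \ge\ \mathbf 1,\qquad \Phi_m=\mathrm{diag}(\varphi_m),$$

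and rescale the states:

$$\hat a=a\Phi_0,\quad \hat F=F\Phi_0,\quad \hat N_j=\Phi_{j-1}^{-1}N_j\Phi_j,\quad \hat b_m=\Phi_m^{-1}\mathbf 1,\quad \hat G_m=\Phi_m^{-1}G_m.$$

The products (13)–(14) are unchanged. Goodness gives $\hat a\mathbf 1=a\varphi_0\le C^k$. By (15), $|\hat F_{ih}|\le C\hat a_h$ and $|(\hat G_m)_{hi}|\le C(\hat b_m)_h\le C$.

Let $\tilde N_j$ be $\hat N_j$ with every row of sum greater than $B$ replaced by zero. For $j\le m\le\ell$, the definition of $\varphi_{j-1}$ gives $\hat N_j\cdots\hat N_m\hat b_m\le\mathbf 1$. So, along a subsequence of $n$ blocks, the total weight of the latent paths removed from (14) is at most

$$\frac1B\sum_{j=1}^m\hat a\hat N_1\cdots\hat N_j\mathbf 1=\frac1B\sum_{j=1}^m aN_1\cdots N_j\varphi_j\le\frac{C^k}B.\tag{17}$$

By the bounds on $\hat F$ and $\hat G_m$, the change in (13) is at most $C$ times as large.

*Step 3: making the matrices constant.* Colour each subsequence of $k+\ell+1$ blocks by the entries of

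$$(T_{y_1},\ \hat a,\ \hat F,\ \tilde N_1,\ \hat b_0,\ \hat G_0),$$

rounded to multiples of $e^{-k^4}$. These entries are bounded by $B$, so there are at most $e^{Ck^4}$ colours. If $C_2$ is large enough, the Erdős–Rado bound gives a monochromatic subsequence $y_1,\dots,y_n$.

Denote the six quantities of its first window simply by $(T,a,F,N,b,G)$. For $m\le\ell$, replacing every $T_{y_j},\tilde N_j,\hat b_m,\hat G_m$ by $T,N,b,G$ changes the products by at most $e^{Ck^3-k^4}$.

Divide $T$ and $N$ by $\rho(T)$, and $a$ and $F$ by $\rho(T)^k$, keeping the same letters. This multiplies the errors by at most $C^k$. Goodness, (17) and (9) now give, for $0\le m\le\ell$,

$$\|FN^mG-T^{k+m}\|\le e^{-k^2/2},\qquad aN^mb\le C.\tag{18}$$

The matrices $a,N,b$ are nonnegative, with $|F_{ih}|\le Ca_h$ and $|G_{hi}|\le Cb_h$.

*Step 4: bounding the spectral radius.* Call a state $h$ *visible* if $(aN^i)_h(N^jb)_h\ge\eta$ for some $0\le i,j\le M$. Let $N_*$ be $N$ with the rows and columns of the other states replaced by zero. For $m\le M$, the paths in $aN^mb$ that meet an invisible state weigh at most $M(M+1)\eta$. Therefore

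$$\|FN_*^mG-T^{k+m}\|\le C\eta\qquad(0\le m\le M).\tag{19}$$

For a visible state $h$ and $m\le\ell-2M$, equation (18) gives

$$\eta\,(N_*^m)_{hh}\le aN^{i+m+j}b\le C.$$

So the first $M$ powers of $N_*^{Ak}$ have traces in $[0,C/\eta]$. Newton's identities then bound the eigenvalues of $N_*^{Ak}$ by $C/\eta$. For large $k$, it follows that $\rho(N_*)\le e^{2C_1/A}\le\sigma_0$.

In particular, $\chi_{N_*}$ has bounded coefficients. The Cayley–Hamilton theorem and (19) give $\|T^k\chi_{N_*}(T)\|\le C\eta$, hence $\|\chi_{N_*}(T)\|\le Ce^{-k}$. This contradicts (16).

*Step 5: conclusion.* Draw $\Lambda$ independent blocks from $\mu^{\otimes d}$ conditioned on $\mathcal Y$. The list is never good. Markov's inequality and a union bound over its subsequences give

$$1\le(\Lambda+1)^n\,\mu^{\otimes d}(\mathcal Y)^{-n}\,CB\,\|p-q\|_1,$$

where the norm is taken at length $nd+2r$. Since $n=O(k)$, we get $\Delta_{nd+2r}\ge1/\mathrm{tow}(Ck)$. With (12), this completes the proof of Proposition 1. ∎

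## 5. EXAMPLES

In both examples, $\mathcal X$ is the circle with the uniform law, $\theta_j=2\pi j/K$, and $\xi(x)$ is the column with entries $1+a\cos(x-\theta_j)$, where $0<a<1$. Let $\mathcal V$ be the span of $\mathbf 1$, $(\cos\theta_j)_j$ and $(\sin\theta_j)_j$.

### 5.1. A wide tower regime

Let $K\ge4$, let $P$ be the cyclic permutation of the states, and put

$$H(x)=(1-\varepsilon)P+\varepsilon\,\xi(x)\xi(x)^{\top}/K.$$

The latent state usually advances by one step and emits pure noise. With probability $\varepsilon$, it emits a noisy reading of its position and is redrawn around that reading.

The space $\mathcal V$ is invariant under $H(x)$ and $H(x)^{\top}$. It is spanned by the vectors $H(x)\mathbf 1$, and also by the vectors $H(x)^{\top}\mathbf 1$. Since the stationary law is uniform, $r=3$ and $T(x)=H(x)|_{\mathcal V}$.

As $\varepsilon\to0$, $T(x)$ tends uniformly to a matrix with eigenvalues $1$ and $e^{\pm2\pi i/K}$. By the Perron–Frobenius theorem, no stochastic matrix of size less than $K$ has these eigenvalues. For small $\varepsilon$, $T(x)$ is therefore invertible and $m_-=m_+=K$.

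Proposition 1 then covers every $M$. The loss is exponential for $M\le2$, of tower type for $3\le M<K$, and zero for $M\ge K$.

### 5.2. An unbounded saving of states

Suppose that $T\in\mathcal S$ has all its non-Perron eigenvalues of modulus less than $\rho(T)/r$. Then $T/\rho(T)$ is similar to $\mathbf 1\mathbf 1^{\top}/r+X$, for some $X$ with $X\mathbf 1=0$, $\mathbf 1^{\top}X=0$ and Euclidean operator norm less than $1/r$. This matrix is positive, so $\nu_+(T)=r$.

Now take $a<\cos(\pi/K)$. Let $\zeta(x)$ be a continuous positive probability row with $\sum_j\zeta_j(x)e^{i\theta_j}=ae^{ix}$, and put

$$H(x)=(1-\varepsilon)\xi(x)\zeta(x)+\varepsilon I.$$

The space $\mathcal V$ is invariant, and at $\varepsilon=0$ we have $p(x,x')=1+a^2\cos(x-x')$. So $r=3$ for small $\varepsilon>0$.

The projective contraction factor of $H(x)$ tends to zero with $\varepsilon$, uniformly in $x$. This factor is submultiplicative and bounds the ratio of any non-Perron eigenvalue to the Perron root [20]. Hence $m_+=3$ for small $\varepsilon$, and three states generate $p$ exactly at some finite order.

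In contrast, the number of states that an SRNN needs tends to infinity when $a\to1$, with $K$ large enough and $\varepsilon$ small enough. With $M$ states, the law of $(x_1,x_2)$ is a mixture of $M$ product laws, and such mixtures form a weakly closed set. If $M$ stayed bounded, we would obtain

$$1+\cos(x-x')=\sum_{i\le M}f_i(x)g_i(x')\quad\text{almost everywhere},\qquad f_i,g_i\ge0.$$

Choose a set $E$ of positive measure on which each $f_i(x)$ and each $g_i(x+\pi)$ either vanishes or stays within a factor two of a positive constant. On $E\times(E+\pi)$, the sum is zero or bounded below. The left side is almost everywhere positive there and has essential infimum zero, a contradiction.

## 6. CONCLUSIONS

Past observations can replace latent states in a PMM, within two distinct limits. The rank of the target separates exponential accuracy from tower accuracy. Exact generation by a uniformly positive model depends on a positive realization problem for each periodic sequence, and solutions of these separate problems can always be joined into one model.

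The models constructed here have discontinuous transitions, and we make no claim that a training algorithm finds them. The precise behaviour of $\mathcal D(M,k)$ in the borderline case $\max(r,m_-)\le M<m_+$ remains open.
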